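\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Beta}{Beta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Extreme depths and uniform score errors in isolation trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the isolation depth strays from its mean when all queries are examined together. The trees are complete and one-dimensional, and the depth is averaged over all cuts and all size-\(m\) subsets of \(N\) independent observations with a positive Lipschitz density. Put \(\theta=m/N\) and \(r=\theta\log m\). On an interior interval the depth is uniformly consistent exactly when \(r\to0\). The largest error is then asymptotic to \(\sqrt{2\kappa r}\), where \(\kappa\approx0.455\) is the fixed-query variance constant of Jain, Seth and Tomar. When \(r\to\infty\), the largest upward error obeys the same formula with \((2+\theta)/3\) in place of \(\kappa\), and the largest downward error is only \(2\log r+O(1)\). A variational formula gives the limits in between. Without subsampling we find the greatest and least depths up to \(o(1)\). Their locations consistently estimate the extremizers of the population depth, although no fixed query has a consistent depth. The largest depth difference between adjacent observations is asymptotic to \(\sqrt{\log m}\).
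\end{abstract}

\section{Introduction}

An isolation forest \citep{liu2008} is used by scoring many points against one data set and inspecting the extremes of the resulting list. For complete trees on the line, \citet{zheng2026} give an exact formula for the cut-averaged depth. \citet{pelletier2024} shows that the large-sample score acts as a detector of the support. \citet{jain2026} work at the finer scale on which the density is visible. They compute the mean depth of a fixed query up to \(o(1)\), and prove that averaging over size-\(m\) subsets of a pool of size \(N\) leaves variance of order \(m/N\), with a universal constant \(\kappa\) when \(m/N\to0\). We ask how large the worst error over all queries is, and whether \(\kappa\) governs it. It does so when \(N/m\) is much larger than \(\log m\). For smaller pools the worst errors come from rare local configurations, and the upward and downward errors have different orders.

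The division into three regimes has a classical counterpart for kernel density estimators and empirical increments \citep{erdos1970,stute1982,deheuvels1992}. Our argument in the middle regime adapts the entropy balls of the last paper to a nonlinear statistic. For \(U\)-statistics of growing order, \citet{minsker2022} and \citet{minsker2026} prove deviation inequalities. \citet{ritzwoller2024} linearize \(M\) such statistics simultaneously with error \(O((m/N)\log^2(MN))\). For \(M\) near \(m\), that bound is negligible here only if \(N/m\) is much larger than \(\log^3m\). Extreme depths of a single tree are also classical. On uniform data that tree has the shape of a random binary search tree, whose height is about \(4.311\log m\) \citep{devroye1986}. Averaging over cuts brings the greatest depth down to about \(2\log m+\sqrt{2\log m}\).

\begin{itemize}
\item Theorem~\ref{thm:full} gives the greatest and least depths without subsampling, including their additive constants, and proves that their locations are consistent.
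\item Corollary~\ref{cor:adjacent} finds the size of the largest adjacent contrast, which \citet{jain2026} showed does not vanish.
\item Theorem~\ref{thm:pool} gives the leading term of the largest upward and downward errors for all pool sizes. Corollary~\ref{cor:order} deduces that \(m\log m/N\to0\) is necessary and sufficient for simultaneous correct ordering.
\end{itemize}

\section{Depth conventions and finite-sample bounds}
\label{sec:model}

We use the model of \citet{jain2026}. A complete isolation tree on a finite set \(S\subset\mathbb R\) splits every node holding two or more points at a uniform location in the range of those points. The expected number of splits on the path of \(x\) is \(D(x;S)\). For an increasing list \(d=(d_1,\ldots,d_k)\) of positive numbers, with \(d_0=0\), set
\begin{equation}
 \cL(d)=\sum_{j=1}^k\frac{d_j-d_{j-1}}{d_j}\le1+\log\frac{d_k}{d_1},\qquad
 Q(d,g)=\sum_{j=1}^k\frac{d_j-d_{j-1}}{d_j}\,\frac{g}{g+d_j}.
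 \label{eq:L}
\end{equation}
Both sums vanish for an empty list. Let \(L^-(z;S)\) and \(L^+(z;S)\) be the values of \(\cL\) on the distances from \(z\) to the points of \(S\) strictly to its left and right. By \citet{zheng2026}, \(D(z;S)=L^-(z;S)+L^+(z;S)\) for \(z\in S\), and \(D(\cdot;S)\) is continuous, linear between consecutive points and constant on the two outer rays.

Suppose \(z_-<x<z_+\), where \(z_\pm\) are consecutive points of \(S\). Put \(A_\pm=|z_\pm-x|\) and \(g=A_-+A_+\), and let \(V^\pm\) list the outward distances from \(z_\pm\). As in Section 3.2 of \citet{jain2026}, substitution gives
\begin{gather}
 L^\pm(x;S)=1+\cL(V^\pm)-Q(V^\pm,A_\pm),\qquad
 D(z_+;S)-D(z_-;S)=Q(V^+,g)-Q(V^-,g),\label{eq:contrast}\\
 D(x;S)=1+\cL(V^-)+\cL(V^+)-\frac{A_-}{g}Q(V^-,g)-\frac{A_+}{g}Q(V^+,g).\label{eq:held}
\end{gather}

\begin{lemma}
\label{lem:sandwich}
For \(x\notin S\), with a missing neighbor contributing zero,
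\begin{equation}
 L^-(x;S)+L^+(x;S)-1\le D(x;S)\le1+L^-(z_-;S)+L^+(z_+;S).
 \label{eq:sandwich}
\end{equation}
The lower bound also holds for \(x\in S\). Between two neighbors, \(|\partial_xD(x;S)|\le4g^{-2/3}\sum_\pm(V_1^\pm)^{-1/3}\), where empty lists are omitted.
\end{lemma}

\begin{proof}
The function \(Q(V,\cdot)\) is nonnegative, concave and zero at zero. Hence \(Q(V^\pm,A_\pm)\ge(A_\pm/g)Q(V^\pm,g)\ge0\), which gives \eqref{eq:sandwich}. The cases of a missing neighbor and of \(x\in S\) are immediate. For the slope, \(g+V_j\ge g^{2/3}V_j^{1/3}\) and comparison with an integral give
\[
 Q(V,g)/g\le g^{-2/3}\sum_j(V_j-V_{j-1})V_j^{-4/3}\le4g^{-2/3}V_1^{-1/3}.\qedhere
\]
\end{proof}

The observations \(X_1,X_2,\ldots\) are iid with distribution function \(F\) and a positive Lipschitz density \(f\) on \([a,b]\). We write \(S_m=\{X_1,\ldots,X_m\}\), \(D_m(x)=D(x;S_m)\), \(\mu_m=\E D_m\) and
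\[
 G(x)=\log\bigl(f(x)^2(x-a)(b-x)\bigr).
\]
Theorem 1 of \citet{jain2026} states that \(\mu_m(x)=2\log m+2\gamma-\frac12+G(x)+o(1)\) for fixed \(x\in(a,b)\), where \(\gamma\) is Euler's constant. Throughout, \(I\subset(a,b)\) is a fixed compact interval of positive length. Constants \(c,C>0\) may change between occurrences and never depend on \(m\), \(N\) or the query. We abbreviate ``with probability tending to one'' to whp, and put \(\omega(y)=y\log y-y+1\).

The next lemma is a uniform form of Lemma 3.3 of \citet{jain2026}, proved by their method.

\begin{lemma}
\label{lem:transfer}
For \(z\in(a,b)\) and finite \(S\subset[a,b]\), the two differences \(L^\pm(z;S)-L^\pm(F(z);F(S))\) are bounded by \(C\) in absolute value. If \(\delta\) is the largest gap of \(S\cup\{a,b\}\), their sum is
\[
 G(z)-\log\bigl(F(z)(1-F(z))\bigr)+O(\sqrt\delta),
\]
uniformly in \(z\) and \(S\).
\end{lemma}

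\begin{proof}
On the right of \(z\), the function \(\chi(s)=\log\int_0^1f(z+sy)\,dy\) is Lipschitz uniformly in \(z\). A gap with near and far distances \(u<v\) contributes
\[
 \frac uv\bigl(e^{\chi(u)-\chi(v)}-1\bigr)=\chi(u)-\chi(v)+O\bigl((v-u)^2/v\bigr)
\]
to the difference. We have \((v-u)^2/v\le v-u\) for \(v\le\sqrt\delta\) and \((v-u)^2/v\le\sqrt\delta\,(v-u)\) otherwise. The sum is therefore \(\chi(0)-\chi(b-z)+O(\sqrt\delta)\). Adding the reflected expression finishes the proof.
\end{proof}

We call the coordinates \(F(X_i)\) the probability scale. For a sample of size \(n\), represent the spacing \(F(X_{(i+1)})-F(X_{(i)})\) as \(E_i/(E_0+\cdots+E_n)\), with independent rate-one exponentials \(E_i\). The right distances \(d_j\) from rank \(i\) are proportional to \(E_i+\cdots+E_{i+j-1}\), and the left distances use \(E_{i-1},E_{i-2},\ldots\). By beta--gamma independence, the variables \(s_j=\log(d_{j+1}/d_j)\) are independent exponentials of rate \(j\). A side holding \(k\ge1\) points thus contributes
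\begin{equation}
 \cL_k=1+\sum_{j=1}^{k-1}B_j,\qquad B_j=1-e^{-s_j}\sim\Beta(1,j),\qquad \E\cL_k=H_k=\sum_{j=1}^k\frac1j.
 \label{eq:beta}
\end{equation}
We set \(\cL_0=H_0=0\). The same representation holds at a deterministic anchor given the two side counts, and the sides are then independent \citep[Lemma 3.1]{jain2026}.

\section{Extreme depths without subsampling}
\label{sec:full}

\begin{theorem}
\label{thm:full}
Define
\[
 \overline c_m=\sqrt{2\log m}-\tfrac12\log\log m+2+\log(\pi\sqrt2),\qquad
 \underline c_m=-2\log\log m+2+\log4.
\]
Under the assumptions of Section~\ref{sec:model},
\begin{align*}
 \max_ID_m&=2\log m+\overline c_m+\max_IG+o_P(1),\\
 \min_ID_m&=2\log m+\underline c_m+\min_IG+o_P(1).
\end{align*}
The first expansion also holds with \((a,b)\) in place of \(I\). In probability, the maximizers of \(D_m\) approach the set of maximizers of \(G\), and the minimizers of \(D_m\) on \(I\) approach the set of minimizers of \(G\) on \(I\).
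\end{theorem}

Each \(D_m(x)\) fluctuates at the same order as \(G\). The upper and lower envelopes of \(D_m\) nevertheless both recover \(G\), up to shifts that do not depend on the density.

\subsection{One-sided exponential moments}

\begin{lemma}
\label{lem:mgf}
For real \(t\), the sequence \(\Lambda_k(t)=\log\E e^{t(\cL_k-H_k)}\) increases to a limit \(\Lambda(t)\le Ct^2\), and \(\Lambda(t)-\Lambda_k(t)\le Ct^2/k\) for \(k\ge\max(1,4|t|)\). As \(t\to\infty\),
\begin{align}
 \Lambda(t)&=\tfrac14t^2-\tfrac12t\log t+\bigl(1-\gamma+\tfrac12\log2\pi\bigr)t+o(t),\label{eq:up}\\
 \Lambda(-t)&\le t\log t-(2-\gamma)t+O(\log t).\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Each term \(\log\E e^{t(B_j-\E B_j)}\) lies in \([0,|t|]\). Since \(\E B_j^i=i!\,j!/(i+j)!\le i!/j^i\), the term is at most \(\sum_{i\ge2}(2|t|/j)^i\le8t^2/j^2\) when \(j\ge4|t|\). This proves the first sentence.

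The density of \(B_j\) is at most \(je^{-(j-1)y}\), so \(\E e^{-tB_j}\le j/(j-1+t)\). For \(t\ge4\) and \(k=\lceil t^2\rceil\) it follows that
\[
 \Lambda(-t)\le C+tH_k-t+\log\frac{\Gamma(k)\Gamma(t)}{\Gamma(k-1+t)}
 \le C+t(H_k-\log k)-t+\log\Gamma(t)+\log k.
\]
Stirling's formula gives \eqref{eq:down}.

For \eqref{eq:up}, let \(\Pi\) be Poisson with mean \(t\). The moments of \(B_j\) give \(\E e^{tB_j}=\PP(\Pi\ge j)/\PP(\Pi=j)\). For \(j\le t\) the numerator is bounded away from zero, and it tends to one uniformly for \(j\le t-t^{2/3}\). Its logarithms over \(j\le t\) therefore sum to \(o(t)\). Also
\[
 -\log\PP(\Pi=j)=t\,\omega(j/t)+\tfrac12\log(2\pi j)+O(1/j).
\]
We have \(\int_0^1\omega=\frac14\) and \(\omega(0)=1\), and \(y\mapsto t\omega(y/t)\) has second derivative \(1/y\). The trapezoid rule yields
\[
 \sum_{1\le j\le t}\log\E e^{tB_j}=\tfrac14t^2-\tfrac12t+\tfrac12t\bigl(\log(2\pi t)-1\bigr)+o(t).
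\]
Put \(j_0=\lceil t+\sqrt t\rceil\). The terms with \(t<j<j_0\) are \(O(\log t)\) by monotonicity in \(j\), so they sum to \(o(t)\). For \(j\ge j_0\), use \(s_j-s_j^2/2\le B_j\le s_j\) and Jensen's inequality under the exponential law of rate \(j-t\). This gives
\[
 -\frac{t}{(j-t)^2}\le\log\E e^{tB_j}-\log\frac{j}{j-t}\le0,
\]
and these errors sum to \(O(\sqrt t)\). Finally,
\[
 \lim_{k\to\infty}\Bigl[\sum_{j_0\le j<k}\log\frac j{j-t}-t\log k\Bigr]=\log\frac{\Gamma(j_0-t)}{\Gamma(j_0)}=-t\log t+t+o(t).
\]
Add the three ranges, add \(t\) for the leading one in \eqref{eq:beta}, and subtract \(\gamma t\) for the centering.
\end{proof}

\subsection{From moments to extremes}

We need two elementary tools. The first says that Chernoff's bound is nearly exact for a log-concave tail.

\begin{lemma}
\label{lem:quantile}
Let \(W\) be bounded and atomless, with \(y\mapsto\PP(W\ge y)\) log-concave. Put \(\zeta(\ell)=\inf_{t>0}(\ell+\log\E e^{tW})/t\). Then \(\PP\bigl(W\ge\zeta(\ell-1-\log\ell)\bigr)\ge e^{-\ell}\) for \(\ell>1\).
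\end{lemma}

\begin{proof}
Choose \(z\) with \(\PP(W\ge z)=e^{-\ell}\). A supporting line at \(z\) gives \(u>0\) such that \(\PP(W\ge y)\le e^{-\ell-u(y-z)}\) for all \(y\). Thus \(W\) is stochastically smaller than \(z+(E_0-\ell)/u\). At \(t=u(1-1/\ell)\) we obtain \(\log\E e^{tW}\le tz-\ell+1+\log\ell\), so \(z\ge\zeta(\ell-1-\log\ell)\).
\end{proof}

\begin{lemma}
\label{lem:select}
Consider a triangular array of events \(\mathcal A_i,\mathcal B_i\). Suppose that in each row the \(\mathcal A_i\) are independent and each \(\mathcal B_i\) is independent of its own \(\mathcal A_i\). If \(\sum_i\PP(\mathcal A_i)\to\infty\) and \(\max_i\PP(\mathcal B_i)\to0\), then whp some \(\mathcal A_i\setminus\mathcal B_i\) occurs.
\end{lemma}

\begin{proof}
After division by \(\sum_i\PP(\mathcal A_i)\), the number of occurring \(\mathcal A_i\) tends to one in probability by Chebyshev's inequality. The number of occurring \(\mathcal A_i\cap\mathcal B_i\) tends to zero by Markov's inequality.
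\end{proof}

Let \(W_i^-\) and \(W_i^+\) be the two probability-scale side contributions at \(X_{(i)}\), centered by \(H_{i-1}\) and \(H_{m-i}\). They are independent. Put \(W_i=W_i^-+W_i^+\).

\begin{lemma}
\label{lem:ranks}
Fix \(0<\alpha_1<\alpha_2<1\). Whether \(i\) runs over all ranks or over \([\alpha_1m,\alpha_2m]\),
\[
 \max_iW_i=\overline c_m-2\gamma+o_P(1),\qquad \min_iW_i=\underline c_m-2\gamma+o_P(1).
\]
\end{lemma}

\begin{proof}
Chernoff's bound and a union bound at \(t=\sqrt{2\log m}\) give, over all ranks,
\[
 \max_iW_i\le\frac{\log m+2\Lambda(t)}t+o_P(1)=\overline c_m-2\gamma+o_P(1).
\]
At \(t=\frac12\log m\), estimate \eqref{eq:down} similarly gives \(\min_iW_i\ge-2\log t+2-2\gamma-o_P(1)\). It remains to attain both values in the restricted range.

Let \(k=\lceil\log^2m\rceil\), and let \(\widetilde W_i\) keep only the centered terms with \(j<k\) on each side. The remainder \(W_i-\widetilde W_i\) is independent of \(\widetilde W_i\) and has variance \(O(1/k)\). The variable \(\widetilde W_i\) is a concave function of independent exponentials, whose joint density is log-concave. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so Lemma~\ref{lem:quantile} applies to \(\widetilde W_i\).

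Suppose \(\ell\sim\log m\). Since \(\Lambda_k(t)/t\) is nonnegative and nondecreasing, the infimum defining \(\zeta(\ell)\) may be restricted to \(\frac12\sqrt\ell\le t\le6\sqrt\ell\). There \(\Lambda_k=\Lambda+o(1)\), and \eqref{eq:up} gives
\[
 \zeta(\ell)=\sqrt{2\ell}-\tfrac12\log(2\ell)+2-2\gamma+\log2\pi+o(1).
\]
Taking \(\ell=\log m-3\log\log m\) shows that \(\PP(\widetilde W_i\ge\overline c_m-2\gamma-\eps)\ge(\log m)^3/m\) for each \(\eps>0\) and large \(m\). Ranks spaced \(2k\) apart give order \(m/\log^2m\) independent events of this kind. Lemma~\ref{lem:select}, with \(\mathcal B_i=\{W_i-\widetilde W_i<-\eps\}\), proves the lower bound on the maximum.

For the minimum, \(E_{i-1}\) and \(E_i\) both exceed \((\frac12-\eps)\log m\) with probability \(m^{-1+2\eps}\). This happens whp for some even \(i\) in the restricted range. Uniformly over that range, the sum of the exponentials on either side is asymptotic to their number. At such a rank, \eqref{eq:L} gives \(W_i^\pm\le1-\gamma-\log((\frac12-\eps)\log m)+o_P(1)\). Let \(\eps\downarrow0\).
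\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Lemma~\ref{lem:transfer} and the Glivenko--Cantelli theorem,
\[
 D_m(X_{(i)})=2\log m+2\gamma+G(X_{(i)})+W_i+o_P(1)
\]
uniformly over observations in a compact subinterval of \((a,b)\). By linear interpolation, every value of \(D_m\) on \(I\) lies whp between the depths of two observations in an arbitrarily small enlargement of \(I\). Lemma~\ref{lem:ranks} over all ranks now bounds the maximum above and the minimum below. For the opposite inequalities, use a range of ranks that falls whp in a short subinterval of \(I\) next to an extremizer of \(G\).

If \(i\le\delta m\) or \(i\ge(1-\delta)m\), then \(D_m(X_{(i)})\le2\log m+\log\delta+C+\max_jW_j\) for large \(m\). For small \(\delta\), whp none of these ranks attains the maximum, which extends the first expansion to \((a,b)\). For the locations, cover the part of \(I\) outside a neighborhood of the extremizers by finitely many compact intervals that avoid them, and apply the expansions to each.
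\end{proof}

\subsection{Comparison with earlier work on adjacent contrasts}

\citet[Section 3.4]{jain2026} refute a claim of \citet{zheng2026} that the largest difference between adjacent training depths tends to zero. They do so by finding a nondegenerate limit for the difference at one fixed location. The maximum in fact diverges.

\begin{corollary}[Largest adjacent contrast]
\label{cor:adjacent}
In probability,
\[
 \frac{\max_{i<m}|D_m(X_{(i+1)})-D_m(X_{(i)})|}{\sqrt{\log m}}\longrightarrow1.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:mgf} at \(t=2\sqrt{\log m}\) and \(t=-\log m\) shows that whp every \(W_i^\pm\) lies between \(-C\log\log m\) and \((1+\eps)\sqrt{\log m}\). By \eqref{eq:contrast} and Lemma~\ref{lem:transfer}, the signed contrast is at most \(Q(V^+,g)=W_{i+1}^+-W_i^++O(1)\). Together with reflection this proves the upper bound.

For the lower bound, repeat the truncation in Lemma~\ref{lem:ranks} for the single side \(W_{i+1}^+\), for which \(\zeta(\ell)\sim\sqrt\ell\). Enlarge \(\mathcal B_i\) by the event \(W_i^->\log\log m\), which is independent of that side and has vanishing probability. Then whp some \(i\) has \(W_{i+1}^+\ge(1-\eps)\sqrt{\log m}\) and \(W_i^-\le\log\log m\).

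We also need \(W_i^+\) to be small. For this, add to \(\mathcal A_i\) the requirement \(E_i\ge1\), which costs a constant factor and is independent of \(W_i^-\) and \(W_{i+1}^+\). Since \(E_0+\cdots+E_m\le2m\) whp, \eqref{eq:L} gives \(W_i^+\le C\) at the selected rank. The contrast there equals \(W_{i+1}^++W_{i+1}^--W_i^+-W_i^-+O(1)\), which is at least \((1-2\eps)\sqrt{\log m}\).
\end{proof}

\section{Uniform errors across reused reference pools}
\label{sec:pool}

For a symmetric kernel \(h\), let \(\cU[h]\) be its average over all subsets of \(X_1,\ldots,X_N\) of the appropriate size. The subsampled depth is \(U_{N,m}(x)=\cU[D_m(x)]\). We put
\[
 \theta=\frac mN,\qquad r=\theta\log m,\qquad Y=U_{N,m}-\mu_m,\qquad Y_{\max}=\max_IY,\qquad Y_{\min}=\min_IY.
\]
Theorem 3 of \citet{jain2026} states that, for fixed interior \(x\) and \(m\to\infty\), \(\Var Y(x)\asymp\theta\), and \(\Var Y(x)\sim\kappa\theta\) if \(\theta\to0\). The constant \(\kappa>0\) depends on neither \(x\) nor \(f\). Their quadrature gives \(\kappa\approx0.4548\).

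\subsection{Rates and simultaneous comparisons}

Let \(\xi\) be a unit-rate Poisson process on the line. Lemma~\ref{lem:local} shows that
\[
 Z^R(\xi)=D(0;\xi\cap[-R,R])-2\log R
\]
has a limit \(Z\) in probability as \(R\to\infty\), where an empty set has depth zero. Write \(\E_\lambda\) for expectation when \(\xi\) has intensity function \(\lambda\ge0\). That law has relative entropy \(\mathcal H(\lambda)=\int_{\mathbb R}\omega(\lambda(y))\,dy\) with respect to the unit-rate law, so \(Z\) remains defined when \(\mathcal H(\lambda)<\infty\). Set
\[
 \beta_+(\rho)=\sup_{\mathcal H(\lambda)\le\rho}\E_\lambda Z-\E Z,\qquad
 \beta_-(\rho)=\inf_{\mathcal H(\lambda)\le\rho}\E_\lambda Z-\E Z.
\]

\begin{theorem}
\label{thm:pool}
Let \(N\ge m\to\infty\). The following limits hold in probability.
\begin{enumerate}
\item[(i)] If \(r\to0\), then \(Y_{\max}/\sqrt r\to\sqrt{2\kappa}\) and \(Y_{\min}/\sqrt r\to-\sqrt{2\kappa}\).
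\item[(ii)] If \(r\to\rho\in(0,\infty)\), then \(Y_{\max}\to\beta_+(\rho)\) and \(Y_{\min}\to\beta_-(\rho)\). These limits are finite, and \(\beta_-(\rho)<0<\beta_+(\rho)\).
\item[(iii)] If \(r\to\infty\), then
\[
 \frac{Y_{\max}}{\sqrt{\tfrac23(2+\theta)\,r}}\to1,\qquad Y_{\min}=-2\log r+O_P(1).
\]
\end{enumerate}
In particular, \(\max_I|Y|\to0\) in probability if and only if \(m\log m/N\to0\).
\end{theorem}

In both (i) and (iii), \(Y_{\max}\) matches the maximum of \(m\) independent centered Gaussians of variance \(v\theta\). The constant is \(v=\kappa\) in (i) and \(v=(2+\theta)/3\) in (iii). For example, take \(N\sim m\sqrt{\log m}\). Every fixed interior query is then consistent with variance constant \(\kappa\), yet \(Y_{\max}\sim(2/\sqrt3)(\log m)^{1/4}\).

\begin{corollary}[Simultaneous ordering]
\label{cor:order}
Suppose \(G\) is not constant on \(I\). Then \(m\log m/N\to0\) if and only if, for every \(\Delta>0\), whp \(U_{N,m}(x)>U_{N,m}(x')\) for all \(x,x'\in I\) with \(G(x)-G(x')\ge\Delta\).
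\end{corollary}

\subsection{Kernel tails and a maximal inequality}

We use two facts about \(U\)-statistics. For a kernel \(h\) of order \(m\), let \(\kappa[h]=m\Var\E(h\mid X_1)\). Its square root is a seminorm, and the decomposition of \citet{hoeffding1948} gives
\begin{equation}
 \kappa[h]\le\Var h,\qquad 0\le\Var\cU[h]-\theta\kappa[h]\le\theta^2\Var h.
 \label{eq:hoeffding}
\end{equation}
Second, if \(h\) has order \(m'\) and \(n=\lfloor N/m'\rfloor\), then \(\cU[h]\) is an average, over permutations of the pool, of means of \(n\) independent copies of \(h\) \citep{hoeffding1963}. The expectation of a convex functional of \(\cU[h]\) is therefore at most its expectation for one such mean. We call this blocking.

\begin{lemma}
\label{lem:kernel}
Put \(Z_m(x)=D_m(x)-2\log m-G(x)\). For \(x\in I\), large \(m\) and \(1\le t\le2\log m\),
\[
 \E e^{cZ_m(x)^2}\le C,\qquad \log\E e^{-tZ_m(x)}\le2t\log t+Ct,\qquad \|D_m'(x)\|_{5/2}\le Cm.
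\]
\end{lemma}

\begin{proof}
Condition on the side counts \(k,l\). By \eqref{eq:sandwich} and Lemma~\ref{lem:transfer}, up to additive constants \(D_m(x)-H_k-H_l\) is bounded above and below by sums of two independent centered variables of the form \eqref{eq:beta}. Lemma~\ref{lem:mgf} gives the first two bounds for this difference. The quantity \(|H_k+H_l-2\log m|\) is bounded outside an event of probability \(e^{-cm}\) and is always \(O(\log m)\). That event contributes at most \(e^{C\log^2m-cm}\) to either expectation.

The joint density of \((A_-,A_+,V_1^\pm)\), on the event that they exist, is at most \(Cm^3e^{-cm(A_-+A_++V_1^\pm)}\). The function \((A_-+A_+)^{-5/3}(V_1^\pm)^{-5/6}\) is locally integrable. The slope bound in Lemma~\ref{lem:sandwich} and scaling give the last assertion.
\end{proof}

\begin{lemma}
\label{lem:maximal}
Let \(h(x)\), \(x\in I\), be centered symmetric kernels of order \(m'\le N\), absolutely continuous in \(x\). Assume \(\E e^{ch(x)^2}\le C\) for all \(x\) and \(\|h'(x)\|_{5/2}\le Cm\) for almost all \(x\). With \(n=\lfloor N/m'\rfloor\) and \(M(t)=\sup_x\E e^{th(x)}\),
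\begin{align}
 \E\max_Ie^{tn\,\cU[h]}&\le Cm(1+|t|\sqrt n)\,M(2t)^{n/2}&&(t\in\mathbb R),\label{eq:rough}\\
 \E\max_Ie^{tn\,\cU[h]}&\le Cm(1+nt^2)\,M(t)^n&&(|t|\le1).\label{eq:sharp}
\end{align}
\end{lemma}

\begin{proof}
By blocking we may replace \(n\,\cU[h]\) by a sum \(\Sigma\) of \(n\) independent copies of \(h\). We have
\[
 \max_Ie^{t\Sigma}\le|I|^{-1}\int_Ie^{t\Sigma}+|t|\int_I|\Sigma'|e^{t\Sigma}.
\]
Fubini's theorem gives \(\E h'=0\) almost everywhere, so \(\E(\Sigma')^2\le Cnm^2\). Cauchy--Schwarz proves \eqref{eq:rough}.

For \eqref{eq:sharp}, fix \(x\) and tilt the law of each copy by \(e^{th}/\E e^{th}\). The denominator is at least one, and the copies remain independent. The tilted mean of \(h'\) is at most \(\E|h'(e^{th}-1)|\le Cm|t|\) in absolute value. Its tilted second moment is at most \(Cm^2\) by H\"older's inequality. Hence \(\E|\Sigma'|e^{t\Sigma}\le Cm(n|t|+\sqrt n)M(t)^n\).
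\end{proof}

\subsection{A bounded local approximation}

Let \(\xi_{m,x}=m(F(S_m)-F(x))\). For fixed \(R\) and large \(m\), the law of \(\xi_{m,x}\cap[-R,R]\) does not depend on \(x\in I\). It converges in total variation to the law of \(\xi\cap[-R,R]\).

\begin{lemma}
\label{lem:local}
The limit \(Z\) exists, \(\E e^{cZ^2}<\infty\), and \(\E Z_m(x)\to\E Z\) uniformly on \(I\). For each \(\eps>0\) there is a bounded function \(\Phi\) of the point counts in a finite interval partition of some \([-R,R]\) such that, for large \(m\),
\begin{equation}
 \E e^{|Z-\Phi(\xi)|/\eps}\le2,\qquad \sup_{x\in I}\E e^{|Z_m(x)-\Phi(\xi_{m,x})|/\eps}\le2.
 \label{eq:approx}
\end{equation}
Moreover, \(\kappa[D_m(x)]\to\kappa\) uniformly on \(I\).
\end{lemma}

\begin{proof}
We first show that \(Z_m(x)-Z^R(\xi_{m,x})\to0\) in probability, uniformly on \(I\), as \(m\to\infty\) and then \(R\to\infty\). Put \(p=F(x)\). The interpolation weights on the two scales differ by \(O(g)=O_P(1/m)\). They multiply a contrast of size at most \(\cL(V^-)+\cL(V^+)=O_P(\log m)\). Lemma~\ref{lem:transfer} at the two neighbors therefore gives
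\[
 D_m(x)=D(0;\xi_{m,x})+G(x)-\log(p(1-p))+o_P(1).
\]
With probability tending to one in the iterated limit, the neighbors of zero lie in \([-\sqrt R,\sqrt R]\), and the window \([-R,R]\) retains a point beyond \(R/2\) on each side. Truncation to the window then removes a convex combination of the contributions of the discarded gaps at the two neighbors. As in Lemma 4.2 of \citet{jain2026}, we move both anchors to zero. The term of a discarded right gap \((u,v)\) changes by at most \(\sqrt R\,(v-u)/(v-\sqrt R)^2\), and these changes sum to \(O(R^{-1/2})\).

If \(k\) points lie to the right of zero and \(k'\) are retained, the discarded contribution at zero is \(\sum_{k'\le j<k}B_j\). We have \(k'/R\to1\) and \(k/m-(1-p)\to0\) in probability. Kolmogorov's inequality, applied given \(k\) to the terms with \(j\ge R/2\), shows that the sum is \(\log(m(1-p)/R)+o_P(1)\). The left side gives \(\log(mp/R)+o_P(1)\), proving the claim.

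It follows that \(Z^R(\xi)\) is Cauchy in probability and that \(Z_m(x_m)\to Z\) in law for every sequence \(x_m\in I\). Lemma~\ref{lem:kernel} gives the moment bound and the convergence of means.

Let \([\,\cdot\,]_\tau\) denote clipping to \([-\tau,\tau]\). Choose \(\tau\) so that \(\E e^{2|W-[W]_\tau|/\eps}\le2\) for \(W=Z\) and every \(W=Z_m(x)\). Let \(\Phi\) be the conditional expectation of \([Z^R(\xi)]_\tau\) given the counts in a dyadic partition of \([-R,R]\). Take \(R\) large, then the partition fine, then \(m\) large. By the claim, martingale convergence and convergence in total variation, the bounded variables \([Z]_\tau-\Phi(\xi)\) and \([Z_m(x)]_\tau-\Phi(\xi_{m,x})\) become small enough in probability to satisfy the same exponential bound. Cauchy--Schwarz gives \eqref{eq:approx}.

Finally, \eqref{eq:approx} implies \(\|Z_m(x)-\Phi(\xi_{m,x})\|_2\le2\eps\). By \eqref{eq:hoeffding}, \(\sqrt{\kappa[D_m(x)]}\) is within \(2\eps\) of \(\sqrt{\kappa[\Phi(\xi_{m,x})]}\), which does not depend on \(x\). For one fixed \(x\), the cited variance limit and \eqref{eq:hoeffding} give \(\kappa[D_m(x)]\to\kappa\). The convergence is therefore uniform.
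\end{proof}

\subsection{The most efficient cascade}

When \(r\to\infty\), the greatest depth comes from pool points whose distances to the query shrink rapidly. We now find the best trade between the depth of such a cascade and its probability.

Put \(q=1-\theta\) and let \(\nu\) be geometric with \(\PP(\nu=l)=\theta q^{l-1}\) for \(l\ge1\). For a side of pool rank \(i\) with \(k\) points and probability-scale log-ratios \(s_j\), define
\begin{equation}
 T=\theta\sum_{j\ge1}\E_\nu\Bigl[\bigl(1-e^{-(s_j+\cdots+s_{j+\nu-1})}\bigr)\mathbf 1\{j+\nu\le k\}\Bigr].
 \label{eq:T}
\end{equation}
Here \(\E_\nu\) averages over \(\nu\) only. Write \(T_i^\pm\) for the two sides, with \(T_i^\pm=0\) if \(i\notin[1,N]\).

\begin{lemma}
\label{lem:thin}
For large \(m\), every pool, and \(X_{(i)}\le x\le X_{(i+1)}\),
\[
 U_{N,m}(X_{(i)})\ge T_i^-+T_i^+-C,\qquad
 U_{N,m}(x)\le C+\sum_{l\ge0}\theta q^l\bigl(T_{i-l}^-+T_{i+1+l}^+\bigr).
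\]
\end{lemma}

\begin{proof}
For \(n\in\{2,3\}\), a uniform size-\(m\) subset includes \(n\) specified points and excludes \(v\) others with probability
\[
 p_{n,v}=\prod_{j=0}^{v-1}\Bigl(1-\frac m{N-j}\Bigr)_+\ \prod_{j=0}^{n-1}\frac{m-j}{N-v-j}.
\]
For \(v\le N/2\), the first product is at most \(q^v\) and within \(Ce^{-\theta v}(\theta v)^2/m\) of it. The second is \(\theta^n(1+O((1+\theta v)/m))\). For \(v>N/2\), conditioning first on the inclusions gives \(p_{n,v}\le C\theta^ne^{-\theta v}\), where \(\theta v>m/2\). In both cases
\begin{equation}
 |p_{n,v}-\theta^nq^v|\le Cm^{-1}\theta^ne^{-\theta v/2}.
 \label{eq:hyper}
\end{equation}

Average \eqref{eq:sandwich} over subsets and pass to the probability scale at bounded cost. Apart from its first term, a side sum at a pool point adds \(1-d_j/d_{j'}\) whenever \(j<j'\) are consecutive selected indices. This event has probability \(p_{2,j'-j-1}\). In the upper bound the anchor must also be the first selected point on its side. If \(l\) pool points are skipped before it, the probability is \(p_{3,l+j'-j-1}\). Replacing \(p_{n,v}\) by \(\theta^nq^v\) produces the stated expressions. Each term lies in \([0,1]\), and at most \(N(v+1)^{n-2}\) terms have a given \(v\). By \eqref{eq:hyper} the total error is \(O(N\theta/m)=O(1)\).
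\end{proof}

\begin{lemma}
\label{lem:cascade}
Let \(c_\theta=(2+\theta)/12\), \(u\ge1\) and \(J=\lceil u/\theta\rceil\). Then, deterministically,
\begin{equation}
 T\le c_\theta u+\sum_{j<k}\min(\theta j/u,1)\,s_j.
 \label{eq:tangent}
\end{equation}
If \(k\ge2J\), split \eqref{eq:T} as \(T_{\rm in}+T_{\rm out}\) according to \(j<J\) or \(j\ge J\). There is an event determined by \(s_1,\ldots,s_{J-1}\), of probability at least \(\exp(-c_\theta u^2/\theta-u)\), on which \(T_{\rm in}\ge2c_\theta u-3\). The variable \(T_{\rm out}\) is independent of this event, and \(\E|T_{\rm out}-\log(k/J)|\le C\).
\end{lemma}

\begin{proof}
The function
\[
 \phi(s)=1-\E e^{-\nu s}=\frac{1-e^{-s}}{1-qe^{-s}}
\]
increases from zero to one, is strictly concave, and satisfies \(\theta\phi'=(1-\phi)(1-q\phi)\). Consequently
\[
 \theta\int_0^\infty\phi'(s)^2\,ds=\int_0^1(1-y)(1-qy)\,dy=2c_\theta.
\]
Let \(\sigma(y)\) be the inverse of \(\phi'\) for \(0<y\le1/\theta\), and zero for larger \(y\). Since \(\sigma(y)>s\) exactly when \(y<\phi'(s)\), Fubini's theorem gives
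\begin{equation}
 \int_0^\infty\sigma(y)\,dy=1,\qquad \int_0^\infty y\sigma(y)\,dy=\frac{c_\theta}\theta,\qquad
 \int_0^\infty\phi(\sigma(y))\,dy=\frac{2c_\theta}\theta.
 \label{eq:integrals}
\end{equation}
Put \(\sigma_j=\sigma(j/u)\). This sequence is nonincreasing and vanishes for \(j\ge J\).

To prove \eqref{eq:tangent}, set \(s_i=0\) for \(i\ge k\) and drop the indicator in \eqref{eq:T}. In the \(j\)th term, bound \(1-e^{-s}\) by its tangent at \(s=\nu\sigma_j\). After averaging over \(\nu\), the intercept is \(\phi(\sigma(y))-y\sigma(y)\) at \(y=j/u\). This is nonincreasing in \(y\), so by \eqref{eq:integrals} the intercepts contribute at most \(c_\theta u\) to \(T\). The coefficient of \(s_i\) is
\[
 \theta\sum_{j\le i}\E\bigl[e^{-\nu\sigma_j}\mathbf 1\{\nu>i-j\}\bigr]
 \le\theta\,\E[\nu e^{-\nu\sigma_i}]=\theta\phi'(\sigma_i)=\min(\theta i/u,1).
\]

For the lower bound, take the event that \(s_j\ge\sigma_j\) for every \(j<J\). Its probability is \(\exp(-\sum_jj\sigma_j)\), and
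\[
 \sum_jj\sigma_j\le\int_0^\infty(y+1)\sigma(y/u)\,dy=c_\theta u^2/\theta+u.
\]
On this event the exponent in the \(j\)th term is at least \(\nu\sigma_{j+\nu-1}\). After this substitution, dropping the indicators changes the sum by at most \(\theta J\,\PP(\nu>k-J)\le1\). Shifting the index loses at most \(\nu\) terms, so
\[
 T_{\rm in}\ge\theta\,\E\Bigl[\sum_{i\ge1}(1-e^{-\nu\sigma_i})-\nu\Bigr]-1
 =\theta\sum_{i\ge1}\phi(\sigma_i)-2\ge2c_\theta u-3.
\]

The variable \(T_{\rm out}\) uses only \(s_j\) with \(j\ge J\). The bound \(1-e^{-s}\le s\) gives \(T_{\rm out}\le\sum_{J\le j<k}s_j\), and this sum has mean \(\log(k/J)+O(1)\) and bounded variance. Since \(\E e^{-(s_j+\cdots+s_{j+l-1})}=j/(j+l)\),
\[
 \E T_{\rm out}=\theta\,\E\Bigl[\nu\sum_{i=J+\nu}^k\frac1i\Bigr]
 \ge\theta\,\E\Bigl[\nu\log\frac k{J+\nu}\Bigr]\ge\log\frac k{3J}.
\]
The last step is Jensen's inequality for the size-biased law of \(\nu\), whose mean is at most \(2/\theta\le2J\). Thus \(T_{\rm out}\) is within \(O(1)\) of the dominating sum in \(L^1\).
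\end{proof}

\subsection{The three regimes}

For parts (i) and (ii), fix \(\eps\) and \(\Phi\) as in Lemma~\ref{lem:local}. Let \(\widetilde Y(x)\) be the centered \(U\)-statistic with kernel \(\Phi(\xi_{m,x})\). By \eqref{eq:approx}, the centered kernel \(h\) of \(Y(x)-\widetilde Y(x)\) satisfies \(\log\E e^{th}\le4\eps^2t^2\) for \(|t|\le1/\eps\). Suppose \(r\le r_0\). Blocking and a union bound at \(|t|=\sqrt{r/r_0}/\eps\) show that, on any deterministic set of at most \(m^2\) queries in \(I\), whp
\begin{equation}
 \max|Y-\widetilde Y|\le C(r_0)\,\eps\sqrt r.
 \label{eq:grid}
\end{equation}
The sparse grid will consist of \(\lfloor m/\log m\rfloor\) equally spaced points of \(I\). For large \(m\), the windows on which their local kernels depend are disjoint. We let \(N'\) be an independent Poisson variable with mean \(N\), so that \(|N'-N|\le N^{2/3}\) whp.

\begin{proof}[Proof of Theorem~\ref{thm:pool}(i)]
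For a fixed integer \(K\), \(Y\) is also the \(U\)-statistic with kernel \(h=U_{Km,m}-\mu_m\) of order \(Km\). This kernel satisfies the hypotheses of Lemma~\ref{lem:maximal}, by Lemma~\ref{lem:kernel} and Jensen's inequality. For large \(K\) and \(m\), \eqref{eq:hoeffding} and Lemma~\ref{lem:local} bound its variance on \(I\) by \(v=(\kappa+\eps)/K\). Hence \(\log M(t)\le vt^2/2+C|t|^3\) for \(|t|\le1\). Here \(n\sim1/(K\theta)\), and we take \(t=\pm\sqrt{2\log m/(nv)}\to0\). The right side of \eqref{eq:sharp} is at most \(m^{2+o(1)}\), so Markov's inequality gives
\[
 \max_I|Y|\le(1+o_P(1))\frac{2\log m}{n|t|}=(1+o_P(1))\sqrt{2(\kappa+\eps)r}.
\]

For the lower bounds we work on the sparse grid. Let \(\psi_x(y)\) be the mean change in the local kernel when \(y\) is added to \(m-1\) observations. This function is bounded and vanishes outside a window of probability \(O(1/m)\). The linear part of \(\widetilde Y(x)\) is \(\theta\sum_{i\le N}(\psi_x(X_i)-\E\psi_x(X_1))\). The remainder is a \(U\)-statistic with kernel
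\[
 h^\circ=\Phi(\xi_{m,x})-\E\Phi(\xi_{m,x})-\sum_{i\le m}\bigl(\psi_x(X_i)-\E\psi_x(X_1)\bigr).
\]
This kernel is bounded by a constant times one plus the window count, so its exponential moments are uniformly bounded. Since \(\kappa[h^\circ]=0\), its average over \(Km\) observations has variance at most \(C_\Phi/K^2\). Blocking at order \(Km\), with \(t=\pm K^{3/2}\sqrt r\to0\), bounds the remainder on the grid by \(C'_\Phi\sqrt{r/K}\) whp. As \(K\) is arbitrary, the remainder is uniformly \(o_P(\sqrt r)\).

Next replace the linear part by
\[
 P_x=\theta\Bigl(\sum_{i\le N'}\psi_x(X_i)-N\E\psi_x(X_1)\Bigr).
\]
Given \(N'\), the change has mean \(O(|N'-N|/N)=o_P(\sqrt r)\). If \(|N'-N|\le N^{2/3}\), its centered part has variance \(O(\theta N^{-1/3})\) and summands of size \(O(\theta)\). For fixed \(\delta>0\), Bernstein's inequality bounds the probability that this part exceeds \(\delta\sqrt r\) in absolute value by \(2\exp(-c\min(N^{1/3},r^{-1/2})\log m)\). The change is thus uniformly \(o_P(\sqrt r)\).

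The variables \(P_x\) are iid over the grid. Pass to a subsequence on which \(m\E\psi_x(X_1)^2\to\kappa'\). Since \(m\E\psi_x(X_1)^2=\kappa[\Phi(\xi_{m,x})]+O(1/m)\), we have \(|\sqrt{\kappa'}-\sqrt\kappa|\le2\eps\). For real \(y\),
\[
 \frac1{\log m}\log\E\exp\Bigl(\frac{yP_x\log m}{\sqrt r}\Bigr)
 =\frac mr\,\E\bigl[e^{y\sqrt r\psi_x(X_1)}-1-y\sqrt r\,\psi_x(X_1)\bigr]\longrightarrow\frac{\kappa'y^2}2.
\]
The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo1998} gives \(\PP(\pm P_x>z\sqrt r)=m^{-z^2/(2\kappa')+o(1)}\) for \(z>0\). If \(z<\sqrt{2\kappa'}\), each of these two events occurs whp somewhere on the grid. Apply \eqref{eq:grid} and let \(\eps\downarrow0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}(ii)]
Let the fine grid divide \(I\) into \(\lceil m\log m\rceil\) equal cells. Let \(h\) be \(D_m-\mu_m\) minus its linear interpolant on that grid. By Lemma~\ref{lem:kernel} and Minkowski's inequality, \(h\) satisfies the hypotheses of Lemma~\ref{lem:maximal}, and \(\|h(x)\|_2\le C/\log m\). Hence \(M(2t)\to1\) for each fixed \(t\). Since \(\log m\sim\rho n\), \eqref{eq:rough} gives \(\max_I|\cU[h]|\le(\rho+1)/|t|\) whp for every \(t\ne0\). The extremes of \(Y\) on \(I\) and on the fine grid therefore differ by \(o_P(1)\).

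Let \(w=(w_1,\ldots,w_k)\) list the lengths of the cells defining \(\Phi\). Let \(y(x)\) be \(\theta\) times the vector of pool counts in the corresponding cells around \(x\). Write \(\overline\Phi(y)\) for the mean of \(\Phi\) at independent Poisson counts with means \(y_i\), which is a continuous function of \(y\). Given the pool, the counts in a random size-\(m\) subset are hypergeometric. Since \(\theta\to0\), their factorial moments converge to those of these Poisson counts whenever \(y(x)\to y\). Thus
\[
 \widetilde Y(x)=\overline\Phi(y(x))-\overline\Phi(w)+o(1)
\]
uniformly while \(y(x)\) stays bounded. Also,
\[
 \theta\log\E e^{\langle t,y(x)\rangle/\theta}=m\log\Bigl(1+\frac1m\sum_iw_i(e^{t_i}-1)\Bigr)\longrightarrow\sum_iw_i(e^{t_i}-1).
\]
By the G\"artner--Ellis theorem, \(y(x)\) obeys a large deviation principle with speed \(1/\theta\sim(\log m)/\rho\) and rate \(\mathcal H_w(y)=\sum_iw_i\,\omega(y_i/w_i)\). Its law does not depend on \(x\). A union bound shows that whp every \(y(x)\) on either grid lies in any prescribed neighborhood of the compact set \(\{\mathcal H_w\le\rho\}\).

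Conversely, the vectors formed from \(N'\) observations obey the same principle and are independent on the sparse grid. Every neighborhood of a point with \(\mathcal H_w<\rho\) therefore contains one of them whp. Returning to \(N\) observations changes each window count by at most three whp, because \(m(CN^{2/3}/m)^4\to0\). By convexity, points with \(\mathcal H_w<\rho\) are dense in \(\{\mathcal H_w\le\rho\}\). By Jensen's inequality, the latter set consists exactly of the vectors of cell integrals of intensities with \(\mathcal H(\lambda)\le\rho\). Hence, up to \(o_P(1)\),
\[
 \sup_{\mathcal H(\lambda)\le\rho}\E_\lambda\Phi-\E\Phi(\xi)
\]
is an upper bound for \(\widetilde Y\) on the fine grid and is attained on the sparse grid. The same argument applies to infima.

The entropy inequality and \eqref{eq:approx} give \(\E_\lambda|Z-\Phi|\le\eps(\mathcal H(\lambda)+\log2)\). This shows that \(\beta_\pm(\rho)\) are finite. Together with \eqref{eq:grid} it gives the stated limits as \(\eps\downarrow0\). A diagonal choice of \((m,N)\) and part (i) now show that \(\beta_\pm(\rho)\sim\pm\sqrt{2\kappa\rho}\) as \(\rho\downarrow0\). Monotonicity gives the strict signs for every \(\rho>0\).
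\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}(iii)]
Here \(N\le m\log m\) eventually, and \(\mu_m=2\log m+O(1)\) on \(I\). Fix \(\alpha_1<\alpha_2\) in the interior of \(F(I)\) and call the ranks in \([\alpha_1N,\alpha_2N]\) central. Central pool points and their neighbors lie in \(I\) whp.

\emph{Upper bound on the maximum.} The sum in \eqref{eq:tangent} is \(\sum_ja_j\,(js_j)\), where \(a_j=\min(\theta/u,1/j)\) and the \(js_j\) are independent rate-one exponentials. We have \(\sum_{j<N}a_j\le1+\log m\) and \(\sum_ja_j^2\le2\theta/u\). Take \(t=(1-\eps)u/\theta\). The inequality \(-\log(1-y)\le y+y^2/(2\eps)\) on \([0,1-\eps]\) gives, for every \(i\),
\[
 \log\E e^{tT_i^\pm}\le t\,(c_\theta u+\log m+1+1/\eps).
\]
In the upper bound of Lemma~\ref{lem:thin}, \(T_{i-l}^-\) and \(T_{i+1+l}^+\) are independent, and the weights \(\theta q^l\) sum to one. Jensen's inequality and a union bound over the pool gaps give, whp,
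\[
 Y_{\max}\le2c_\theta u+\frac{1+\eps}{1-\eps}\,\frac ru+C_\eps.
\]
Choose \(u=\sqrt{r/(2c_\theta)}\) and let \(\eps\downarrow0\). The resulting leading term is \(\sqrt{8c_\theta r}=\sqrt{\frac23(2+\theta)r}\).

\emph{Lower bound on the maximum.} Take \(u=\sqrt{(1-\eps)r/(2c_\theta)}\). At a central rank, the event in Lemma~\ref{lem:cascade} holds on both sides with probability at least \(m^{-1+\eps}e^{-2u}=m^{-1+\eps-o(1)}\). Central ranks spaced \(2J\) apart give \(m^{1-o(1)}\) independent such events. Let \(\mathcal B_i\) be the event that \(T_{\rm out}<\log(k/J)-\sqrt u\) on one of the two sides. Its probability is \(O(u^{-1/2})\), and \(\log(k/J)=\log m-\log u+O(1)\). Lemmas~\ref{lem:select} and \ref{lem:thin} give, whp,
\[
 Y_{\max}\ge4c_\theta u-O(\sqrt u)=(1-o(1))\sqrt{8c_\theta(1-\eps)r}.
\]

\emph{Lower bound on the minimum.} Apply \eqref{eq:rough} to \(h=D_m-\mu_m\) with \(t=-r\). Lemma~\ref{lem:kernel} gives
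\[
 \E e^{-rnY_{\min}}\le m^2\exp(2nr\log r+Cnr).
\]
Since \(nr\ge\frac12\log m\), Markov's inequality yields \(Y_{\min}\ge-2\log r-C\) whp.

\emph{Upper bound on the minimum.} Let \(K=\lfloor\sqrt N\rfloor\). For a central rank \(i\), consider the event
\[
 E_{i\pm j}\ge\frac r8\,e^{-\theta j}\qquad(1\le j\le K).
\]
It has probability at least \(e^{-r/(4\theta)}=m^{-1/4}\). There are order \(\sqrt N\) independent events of this form, so whp one occurs. Also \(E_0+\cdots+E_N\le2N\) whp. Fix such a pool and rank, and take \(x\) strictly between \(X_{(i)}\) and \(X_{(i+1)}\).

Let \(i+\nu_1\) and \(i+\nu_1+\nu_2\) be the first two selected ranks to the right of \(x\). If \(\nu_1+\nu_2\le K\), the exponentials between these ranks sum to at least \(\nu_2(r/8)e^{-\theta(\nu_1+\nu_2)}\). Then \eqref{eq:L} and Lemma~\ref{lem:transfer} give
\[
 L^+(z_+;S)\le\log\frac mr+C+\log_+\frac1{\theta\nu_2}+\theta(\nu_1+\nu_2).
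\]
By \eqref{eq:hyper}, the pair \((\nu_1,\nu_2)\) has mass function at most \(C\theta^2e^{-\theta(\nu_1+\nu_2)/2}\). The last two terms therefore have bounded means over the subset. Fewer than two of the next \(K\) ranks are selected with probability at most \(2q^{\lfloor K/2\rfloor}=o(1/m)\), and in that case \(L^+\le m\). The left side is symmetric. Averaging \eqref{eq:sandwich} gives \(U_{N,m}(x)\le2\log(m/r)+C\), as required.

The final assertion of the theorem follows by passing to subsequences on which \(r\) converges in \([0,\infty]\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
By Lemma~\ref{lem:local}, \(\mu_m(x)-\mu_m(x')\to G(x)-G(x')\) uniformly on \(I^2\). Sufficiency follows from part (i). Otherwise pass to a subsequence with \(r\to\rho\in(0,\infty]\), and let \(x\) maximize \(G\) on \(I\). For each small \(\Delta>0\) there is a compact subinterval \(I'\) of positive length on which \(\Delta\le G(x)-G\le2\Delta\). If \(\rho<\infty\), choose \(2\Delta<\beta_+(\rho)\). Then \(Y(x)\to0\) and \(\max_{I'}Y\to\beta_+(\rho)\) in probability. If \(\rho=\infty\), then \(Y(x)=O_P(1)\) and \(\max_{I'}Y\to\infty\) in probability. In both cases some \(x'\in I'\) is deeper than \(x\) whp.
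\end{proof}

\section{Discussion and limitations}

Ordering all interior queries at once requires a pool larger by a factor \(\log m\) than the pool needed for a fixed pair. With smaller pools the two kinds of error behave differently. Chance clusters make some queries look too normal by order \(\sqrt r\) cuts, while chance voids make others look too anomalous by only about \(2\log r\) cuts.

All statements are limits on logarithmic scales, and we make no claim about their accuracy at customary subsample sizes. We obtain additive constants for \(N=m\) and for bounded \(r\). For \(N>m\) with \(r\to\infty\), those constants and the consistency of the extremal locations remain open. So do the limit laws of the extremes after finer rescaling. The analysis averages over infinitely many complete trees and relies on the one-dimensional depth formula. Apart from the maximum in Theorem~\ref{thm:full} and the contrast in Corollary~\ref{cor:adjacent}, it excludes queries that approach the ends of the support.

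\end{document}
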